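# Which Belief Functions Can Be Compounded?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the classes of belief functions within which compound lotteries can be consistently reduced. We require that the class be closed under conditioning. We also require that any two members have some joint function in the class under which no event is more plausible before the first stage than it can be afterwards. Under Dempster's rule of conditioning, we prove that all members then satisfy $Pl(A)=(\sum_{\theta\in A}Pl(\{\theta\})^p)^{1/p}$ for a single $p\in[1,\infty]$. Probability and possibility are the two ends of this family. The conclusion holds even if consistency may fail by any fixed factor. We also give the classification for every conditioning rule defined by a continuous t-norm. No rule for the plausibility of a union is assumed. A partially consonant belief function belongs to one of these classes only if it is a probability or a possibility function.

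## 1 Introduction

Dempster-Shafer theory contains two well-behaved special cases, probability and possibility. Each has a utility theory in the style of von Neumann and Morgenstern (vNM). In each, a lottery whose prizes are lotteries reduces to a simple lottery of the same kind, so a decision tree of any depth can be folded back.

Walley's partially consonant belief functions (pcb) [18] connect the two cases. A pcb selects a block of a partition by chance and describes the uncertainty inside the block by a possibility function. Giang and Shenoy [10, 11] built a utility theory for pcb lotteries on this decomposition. Their axioms include reduction of compound lotteries and substitutability. Their representation applies these axioms to trees in which chance moves first and possibility second.

A decision maker does not always control the order of the stages. She may, for instance, draw from an ambiguous urn twice. This raises a question that comes before the choice of a utility function: which classes of belief functions allow any member to be followed by any other? In particular, does some such class connect probability with possibility?

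We answer both questions. Under Dempster's rule there is exactly one path between the two cases. It consists of the $\ell^p$ norms, and it meets the pcb class only in probability and possibility functions. Under more general conditioning rules, the foci are the sets of values seen in a random number of independent draws.

The closest earlier result is due to Dubois, Pap and Prade [4]. They assume that the measure of a disjoint union is a fixed function of the measures of its parts. Most belief functions have no such property. We derive it from one inequality, without assuming any formula for reducing a compound lottery.

Section 2 defines compound lotteries. Section 3 lists the axioms and proves the classification. Section 4 proves stronger results for Dempster's rule and applies them to utility. Section 5 treats Ellsberg's urn, Section 6 reviews related literature, and Section 7 concludes.

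## 2 Compound Lotteries

All frames are finite. A *capacity* on $\Theta$ is a nondecreasing set function $v$ with $v(\emptyset)=0$ and $v(\Theta)=1$. We write $v(i)$ for $v(\{i\})$. A capacity is *submodular* if $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$. In that case
$$v(Z\cup Y)-v(Z\cup X)\le v(Y)-v(X)\qquad\text{for }X\subseteq Y. \tag{1}$$
Enlarging one set at a time gives
$$v\Big(\bigcup_k Y_k\Big)-v\Big(\bigcup_k X_k\Big)\le\sum_k\big(v(Y_k)-v(X_k)\big)\qquad\text{for }X_k\subseteq Y_k. \tag{2}$$

A *plausibility function* has the form $v(A)=\Pr(S\cap A\neq\emptyset)$, where the focus $S$ is a random nonempty set. It is submodular, and its belief function is $Bel(A)=1-v(A^c)=\Pr(S\subseteq A)$. It is a *possibility function* if $v(A)=\max_{i\in A}v(i)$, where an empty maximum is $0$. It is a *pcb* if, for some partition $\Theta_1,\dots,\Theta_m$,
$$v(A)=\sum_{k=1}^m\ \max_{i\in A\cap\Theta_k}v(i).$$
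We call a pcb *proper* if it is neither a probability nor a possibility function.

Fix a continuous *t-norm* $*$, that is, a continuous, associative, commutative and nondecreasing operation on $[0,1]$ with unit $1$. A capacity $w$ on $A$ is a *conditional* of $v$ given $A$ if
$$v(D)=v(A)*w(D)\qquad\text{for all }D\subseteq A. \tag{3}$$
Multiplication gives Dempster's rule. The minimum gives the ordinal rule of possibility theory.

We use two standard facts [12] about an *idempotent* $e$, which is a number with $e*e=e$.

**T1** If $x\le e\le y$, then $x*y=x$.

**T2** Suppose $e<1$ and there is no idempotent in $(e,1)$. Then either every $x\in(e,1)$ has a $*$-power equal to $e$, or there is an increasing homeomorphism $g:[0,1]\to[e,1]$ with $g(xy)=g(x)*g(y)$.

A map $g$ as in T2 is called a *scale* for $*$.

Let $v$ on $I$ describe the first stage of a lottery, and let $w$ on $J$ describe the second. A *compound* of $v$ and $w$ is any capacity $u$ on $I\times J$ such that
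$$u(A\times J)=v(A),\qquad u(\{i\}\times D)=v(i)*w(D) \tag{4}$$
for all $A\subseteq I$, $i\in I$ and $D\subseteq J$. Usually there are many compounds. For $B\subseteq I\times J$, let $B_i=\{j:(i,j)\in B\}$. The compound is *conglomerable* if
$$u(B)\le\max_{i\in I}w(B_i)\qquad\text{for all }B. \tag{5}$$

Two families of capacities will appear in the results. For $1\le p\le\infty$, the class $\mathcal L_p$ consists of the capacities with
$$v(A)=\big\|(v(i))_{i\in A}\big\|_p\qquad\text{for all }A.$$
Thus $\mathcal L_1$ is probability and $\mathcal L_\infty$ is possibility.

For an increasing homeomorphism $g:[0,1]\to[e,1]$, the class $\mathcal H_g$ consists of the capacities $v$ for which some probability $P$ satisfies
$$v(A)=g(P(A))\ \text{ if }P(A)>0,\qquad v(A)=\max_{i\in A}v(i)\le e\ \text{ if }P(A)=0. \tag{6}$$
A member is specified by $P$ together with arbitrary values in $[0,e]$ at the $P$-null points. Up to the rescaling $g$, these are the hybrid measures of [4].

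## 3 Lottery Calculi

A class $\mathcal C$ of capacities on finite frames is a *calculus* for $*$ if it satisfies the following axioms.

**C1** (Submodularity) Every member of $\mathcal C$ is submodular.

**C2** (Conditioning) If $v\in\mathcal C$ and $v(A)>0$, some conditional of $v$ given $A$ belongs to $\mathcal C$.

**C3** (Compounding) If $v,w\in\mathcal C$, some conglomerable compound of $v$ and $w$ belongs to $\mathcal C$.

C1 is automatic for plausibility functions. C2 says that an observation does not take the decision maker outside her theory. C3 asks only that a suitable compound exist. It need not be unique, and the choices made for different pairs need not be related.

Inequality (5) says that an event which will be implausible whatever the first stage brings is implausible already. It is one half of Pearl's sandwich principle [15], and it is a necessary condition for coherence in Walley's sense [19]. The other half is not imposed, so every outcome of the first stage may raise the plausibility of an event.

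The classification rests on two lemmas. The first uses submodularity to build a plausible event from implausible sections. Its proof is the greedy argument of Nemhauser, Wolsey and Fisher [14].

**Lemma 1** *Let $u$ be a submodular compound of $v$ and $w$. Let $A_1,\dots,A_N\subseteq I$ be disjoint with $v(A_k)\ge a$, and let $D_1,\dots,D_M$ partition $J$. For every $B^0\subseteq I\times J$ there is an event $B=B^0\cup\bigcup_k (A_k\times D_{m(k)})$ such that*
$$a-u(B)\le(1-1/M)^N\,(a-u(B^0)).$$

**Proof:** Suppose $B^{k-1}$ has been chosen. By (4) and (2),
$$a-u(B^{k-1})\le u\big(B^{k-1}\cup(A_k\times J)\big)-u(B^{k-1})\le\sum_{m=1}^M\Big[u\big(B^{k-1}\cup(A_k\times D_m)\big)-u(B^{k-1})\Big].$$
Let $m(k)$ index the largest summand, and put $B^k=B^{k-1}\cup(A_k\times D_{m(k)})$. Then $a-u(B^k)\le(1-1/M)(a-u(B^{k-1}))$. Take $B=B^N$. ∎

The second lemma supplies the sets $A_k$ and $D_m$. Suppose any two members of $\mathcal C$ have a compound in $\mathcal C$. For $v\in\mathcal C$ on $I$, put $v_1=v$ and let $v_{n+1}\in\mathcal C$ be a compound of $v$ and $v_n$. A word $i_1\dots i_d$ with $d\le n$ defines a *cylinder*, the set of sequences in $I^n$ that begin with that word. By (4) and induction, its $v_n$-value is $v(i_1)*\dots*v(i_d)$.

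Let $\varphi:[0,1]\to[0,1]$ be nondecreasing, with $\varphi(1)=1$ and $\varphi(x*y)=\varphi(x)\varphi(y)$. Call a point $i$ *heavy* for $v$ if $\varphi(v(i))>0$. If $v$ has at least two heavy points, its *exponent* $p(v)$ is defined as follows. It is $\infty$ if some $\varphi(v(i))$ equals $1$. Otherwise it is the unique $p>0$ with $\sum_i\varphi(v(i))^p=1$.

**Lemma 2** *Suppose $v,w\in\mathcal C$ have exponents $p(w)<p(v)$. Then there are $r>1$ and $\delta>0$ such that, for every sufficiently small $x>0$, one can find*

- *a member $v'\in\mathcal C$ and $N+1$ disjoint events $A_k$ with $\varphi(v'(A_k))\ge x$, and*
- *a member $w'\in\mathcal C$ and a partition of its frame into $M$ events $D_m$ with $\varphi(w'(D_m))\le x^r$,*

*where $N/M\ge x^{-\delta}$.*

**Proof:** Choose $p(w)<s<q<p(v)$ and $1<r<q/s$. Let $I$ and $J$ be the frames of $v$ and $w$.

Give each letter $j\in J$ the weight $\varphi(w(j))$, and give a word the product of the weights of its letters. Since $\sigma=\sum_j\varphi(w(j))^s<1$, the $s$-th powers of the weights of all words sum to $1/(1-\sigma)$. Hence at most $x^{-rs}/(1-\sigma)$ words have weight above $x^r$. These words form a finite tree rooted at the empty word. Take the one-letter extensions that leave the tree. For large $n$, their cylinders partition $J^n$ as required, with $w'=w_n$ and
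$$M\le |J|\,x^{-rs}/(1-\sigma).$$

Next, $\sum_i\varphi(v(i))^q>1$. We can therefore give the heavy points of $v$ weights $a_i$ with $0<a_i\le\varphi(v(i))$ and $\sum a_i^q=1$. There are at least two such points, so every $a_i<1$. Let $\mu=\min a_i$ and $x<\mu$.

Take the words in heavy letters whose weight is at most $x/\mu$, while all their proper prefixes have weight above $x/\mu$. There are finitely many, and each has weight above $x$. Every infinite sequence of heavy letters begins with exactly one of them. Drawing letters independently with probabilities $a_i^q$ shows that the $q$-th powers of their weights sum to $1$. Their number $N+1$ is thus at least $(\mu/x)^q$. For large $n$, their cylinders are the required events, with $v'=v_n$.

The two counts give the claim with $\delta=(q-rs)/2$. ∎

**Theorem 1** *A calculus for a continuous t-norm $*$ either consists of possibility functions or is contained in $\mathcal H_g$ for some scale $g$ for $*$.*

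**Proof:** Write $b(v)=\max_i v(i)$. Suppose first that $b=1$ throughout $\mathcal C$. If $v(A)>0$, the conditional given by C2 has a point $i\in A$ of value $1$. Then $v(i)=v(A)$ by (3), so every member is a possibility function.

From now on, suppose $e=\inf_{v\in\mathcal C}b(v)<1$. Since $e\le b(v_2)=b(v)*b(v)$, continuity gives $e\le e*e$. Hence $e$ is idempotent.

*Step 1. For all $v\in\mathcal C$ and all $A$,*
$$v(A)\le e+\sum_{i\in A}(v(i)-e)^+. \tag{7}$$

Take $w\in\mathcal C$, a point $j$ with $w(j)=b(w)$, and a compound $u$ as in C3. By (2), (4) and (5),
$$v(A)=u(A\times J)\le u(A\times\{j\})+\sum_{i\in A}\big(v(i)-v(i)*b(w)\big)\le b(w)+\sum_{i\in A}(v(i)-e)^+.$$
The last inequality uses $v(i)*b(w)\ge v(i)*e=\min(v(i),e)$. Taking the infimum over $w$ proves (7).

Apply (7) to the whole frame. It shows that every member has a point of value above $e$. If there is only one such point, its value is $1$.

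*Step 2. There is a scale $h:[0,1]\to[e,1]$.*

Suppose $f\in(e,1)$ is idempotent. Choose an integer $k\ge1/(1-f)$ and a member $v$ with $e+k(b(v)-e)\le f$. Let $A$ be a minimal set with $v(A)>f$. By (7), $|A|>k$. Remove one point to obtain $A'$. Then $|A'|\ge k$ and $v(A')\le f$.

We claim that $v(A'\setminus\{j\})=v(A')$ for some $j\in A'$. This is clear if $v(A')=0$. Otherwise let $w\in\mathcal C$ be a conditional of $v$ given $A'=\{j_1,\dots,j_m\}$. By (1),
$$\sum_{l=1}^m\big(1-w(A'\setminus\{j_l\})\big)\le\sum_{l=1}^m\big(w(\{j_1,\dots,j_l\})-w(\{j_1,\dots,j_{l-1}\})\big)=1.$$
So $w(A'\setminus\{j\})\ge1-1/k\ge f$ for some $j$. The claim follows from (3) and T1, applied to the idempotent $f$.

By (1), the claim implies $v(A\setminus\{j\})=v(A)$. This contradicts the minimality of $A$, so $(e,1)$ contains no idempotent.

Now take a member with $b(v)<1$. By Step 1, all the $*$-powers $b(v_n)$ of $b(v)$ exceed $e$. Hence T2 provides the scale $h$.

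Put $\varphi(x)=h^{-1}(\max(x,e))$. Then $\varphi(x*y)=\varphi(x)\varphi(y)$ for all $x,y$, both sides being $0$ when $\min(x,y)\le e$. The heavy points are those of value above $e$.

*Step 3. All members with at least two heavy points have the same exponent.*

Suppose not. For small $x$, take the objects given by Lemma 2, and let $u$ be a compound of $v'$ and $w'$ as in C3. Choose heavy points $i_0$ for $v'$ and $j_0$ for $w'$. The event $B^0=\{(i_0,j_0)\}$ has $u(B^0)\ge e$.

Keep $N$ of the sets $A_k$ that do not contain $i_0$, and apply Lemma 1 with $a=h(x)$. Every section of the resulting event $B$ lies inside a single $D_m$. So $u(B)\le h(x^r)$ by (5), and therefore
$$h(x)-h(x^r)\le\exp(-x^{-\delta})\,(h(x)-e).$$
Equivalently,
$$h(x^r)-e\ \ge\ \big(1-\exp(-x^{-\delta})\big)\,(h(x)-e).$$

Iterate this along $x_n=x^{r^n}$. The series $\sum_n\exp(-x_n^{-\delta})$ converges, so the product of the factors is positive. Thus $h(x_n)-e$ stays bounded away from $0$. This is impossible, because $x_n\to0$ and $h(0)=e$.

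*Step 4. The representation.*

By Step 1, a member with $b(v)<1$ has at least two heavy points. Its exponent $p$ is finite. By Steps 1 and 3, every member $v$ defines a probability $P(i)=\varphi(v(i))^p$.

Let $v(A)>0$, and let $w\in\mathcal C$ be a conditional given $A$. Then
$$P(A)=\varphi(v(A))^p\sum_{i\in A}\varphi(w(i))^p=\varphi(v(A))^p.$$
If $P(A)>0$, this says that $v(A)=g(P(A))$ for the scale $g(x)=h(x^{1/p})$. If $P(A)=0$, it says that $v(A)\le e$. In that case a heavy point $i$ of $w$ satisfies $v(i)=v(A)*w(i)=v(A)$, by T1. Finally, a set with $v(A)=0$ has $P(A)=0$ and satisfies (6) trivially. ∎

For belief functions we can say exactly which $g$ occur. Let $K$ be a random variable with values in $\{1,2,\dots,\infty\}$ and $e=\Pr(K=\infty)<1$. Define
$$g_K(x)=1-\sum_{1\le k<\infty}\Pr(K=k)(1-x)^k.$$
This is an increasing homeomorphism of $[0,1]$ onto $[e,1]$.

**Theorem 2** *A calculus of plausibility functions either consists of possibility functions or is contained in some $\mathcal H_{g_K}$, where $g_K$ is a scale for $*$.*

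*Conversely, the possibility functions form a calculus for every continuous t-norm. Every $g_K$ is a scale for some continuous t-norm, and for each such t-norm $\mathcal H_{g_K}$ is a calculus of plausibility functions.*

**Proof:** Suppose not all members are possibility functions. The proof of Theorem 1 gives $\mathcal C\subseteq\mathcal H_g$ and a member $v$ with $b(v)<1$. Let $P_n$ be the probability associated with $v_n$. Its largest atom is $g^{-1}(b(v))^n$, which tends to $0$. With $G(y)=1-g(1-y)$, the belief function of $v_n$ satisfies $Bel_n(A)=G(P_n(A))$ whenever $P_n(A)<1$.

Fix $k\ge1$ and $t>0$ with $kt<1$. Choose disjoint events $A_1,\dots,A_k$, depending on $n$, with $P_n(A_l)\to t$. The sum
$$\sum_{T\subseteq\{1,\dots,k\}}(-1)^{k-|T|}\,Bel_n\Big(\bigcup_{l\in T}A_l\Big)$$
is the probability that the focus lies in $\bigcup_l A_l$ and meets every $A_l$. Passing to the limit gives
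$$\sum_{l=0}^k(-1)^{k-l}\binom kl G(lt)\ge0.$$

By Bernstein's theorem [8, Section VII.2], a continuous nonnegative function on $[0,1]$ that satisfies all these inequalities is a power series with nonnegative coefficients. Here $G(0)=0$ and $G(1)=1-e$. Taking the coefficients as the probabilities $\Pr(K=k)$ gives $g=g_K$.

We turn to the converse. For possibility functions, the point values $v(i)*w(j)$ define a conglomerable compound. A conditional given $A$ is obtained by assigning $1$ to a most plausible point of $A$ and solving (3) at the other points by continuity.

Let $g=g_K$. It is a scale for the t-norm that equals $g(g^{-1}(x)g^{-1}(y))$ on $[e,1]^2$ and $\min(x,y)$ elsewhere. Fix any continuous t-norm with scale $g$, and let $v,w\in\mathcal H_g$ have probabilities $P,P'$.

For C1, we construct a focus for $v$. Draw $K$. If $K$ is finite, let $S$ be the set of values in $K$ independent draws from $P$. If $K=\infty$, let $S=\{i:v(i)\ge e\xi\}$, where $\xi$ is uniform on $(0,1)$. Then $\Pr(S\cap A\ne\emptyset)$ is given by (6), so $v$ is a plausibility function.

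For C2, suppose first that $P(A)>0$. Use the probability $P(\cdot\mid A)$ and keep the values at null points. Equation (3) follows from the scale identity and T1. If $P(A)=0$, put probability $1$ on a most plausible point of $A$. At the other points solve (3) within $[0,e]$, which is possible because $v(A)*0=0$ and $v(A)*e=v(A)$.

For C3, let $u\in\mathcal H_g$ have probability $P\times P'$ and point values $v(i)*w(j)$. Then $u(A\times D)=v(A)*w(D)$. This follows from the scale identity if neither factor is null, from T1 if exactly one is, and from monotonicity if both are. So (4) holds. For a non-null event $B$, (5) follows from $(P\times P')(B)\le\max_iP'(B_i)$. For a null event it follows from $v(i)*w(j)\le w(j)$. ∎

**Corollary 1** *No calculus, for any continuous t-norm, contains a proper pcb.*

**Proof:** A proper pcb $v$ has two points $i,j$ in one block with $v(i)\ge v(j)>0$, and a point $k$ in another block with $v(k)>0$. If $v$ lies in a calculus, it satisfies (6) by Theorem 1. The equality $v(\{i,j\})=v(i)$ then forces $P(j)=0$. Hence $v(\{j,k\})=\max(v(j),v(k))$. But $v(\{j,k\})=v(j)+v(k)$. ∎

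The compounds in Corollary 1 are not required to be pcb, or even to be plausibility functions. Enlarging the pcb class within the submodular capacities therefore cannot help.

Neither (5) nor C1 can be dropped, even for Dempster's rule. Without (5), the class of all plausibility functions qualifies, by taking products of independent foci. So does the pcb class, by multiplying blocks and point values. Without C1, the capacities that are maxima of finitely many nonnegative measures $\nu$ qualify, with $u(B)=\max_\nu\sum_i\nu(i)w(B_i)$. This class contains every plausibility function.

## 4 Dempster's Rule and Utility

In this section $*$ is multiplication. The classification then holds under a much weaker form of (5).

**Theorem 3** *Let $\mathcal C$ satisfy C1 and C2. Suppose there is a constant $c$ such that any $v,w\in\mathcal C$ have a compound $u\in\mathcal C$ with*
$$u(B)\le c\,\max_i w(B_i)\qquad\text{for all }B. \tag{8}$$
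*Then $\mathcal C\subseteq\mathcal L_p$ for some $p\in[1,\infty]$. Conversely, every $\mathcal L_p$ is a calculus of plausibility functions.*

**Proof:** Take $\varphi(x)=x$. Suppose two members have different exponents. Apply Lemma 2, and then Lemma 1 with $B^0=\emptyset$ and $a=x$. For every small $x$ we obtain an event $B$ with
$$x\big(1-\exp(-x^{-\delta})\big)\le u(B)\le c\,x^r.$$
This is impossible, since $r>1$.

So all members with at least two heavy points share an exponent $p$. We have $p\ge1$ because $\sum_iv(i)\ge1$. Any other member has a single point of positive value, and that value is $1$. The point values of every member thus have $\ell^p$ norm $1$. Applied to the conditional $v(\cdot)/v(A)$, this gives $v(A)=\|(v(i))_{i\in A}\|_p$.

The converse follows from Theorem 2. For finite $p$ we have $\mathcal L_p=\mathcal H_g$ with $g(x)=x^{1/p}$. By the binomial series, $g=g_K$ for the Sibuya law $\Pr(K=k)=(-1)^{k-1}\binom{1/p}{k}$. ∎

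The constant $c$ lets us pass from plausibilities to preferences. A *bet on $B$* gives the best prize on $B$ and the worst prize elsewhere. Let $U_v(B)$ be its utility when uncertainty is described by $v$. Reduction of compound lotteries and monotone substitution require
$$U_u(B)\le\max_iU_w(B_i). \tag{9}$$
In words, a compound bet is worth no more than the best of the bets it may deliver.

**Corollary 2** *Let $\mathcal C$ satisfy C1 and C2. Suppose that $\varepsilon\,v(B)\le U_v(B)\le v(B)/\varepsilon$ for a fixed $\varepsilon>0$, all $v\in\mathcal C$ and all $B$. If any two members have a compound in $\mathcal C$ that satisfies (9), then $\mathcal C\subseteq\mathcal L_p$ for some $p$.*

**Proof:** Inequality (8) holds with $c=\varepsilon^{-2}$. ∎

Giang and Shenoy do not read plausibility as an upper betting rate, but Corollary 2 applies to their theory all the same. For a pcb with block probabilities $p_k$ and conditional possibility functions $\Pi_k$, their mixed utility of a bet is
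$$U(B)=\sum_kp_k\,t\big(\Pi_k(B),\Pi_k(B^c)\big),\qquad t(\lambda,\rho)=\frac{\gamma\lambda}{\gamma\lambda+(1-\gamma)\rho}.$$
Here $\max(\lambda,\rho)=1$, and the implicit prior $\gamma$ may depend on $(\lambda,\rho)$. If the implicit priors stay in $[\varepsilon,1-\varepsilon]$, then $\varepsilon\lambda\le t\le\lambda/\varepsilon$. Since $Pl(B)=\sum_kp_k\Pi_k(B)$, the required bounds on $U$ hold. They also hold for every Hurwicz criterion that gives positive weight to $Pl$.

Within $\mathcal L_p$ a utility theory is readily available. For finite $p$, the function $Pl^p$ is a probability. A lottery that gives prize $z_k$ with plausibility $a_k$ can be valued at $\sum_ka_k^pU(z_k)$, and this value folds back exactly. For $p=\infty$ one has the binary utility described in [10].

So far any member could follow any other. We now fix the class of the second stage and ask what may precede it. Say that a compound *respects substitution* if
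$$u(B)=v(A)\,y\qquad\text{whenever }B\subseteq A\times J\text{ and }w(B_i)=y\text{ for all }i\in A. \tag{10}$$

**Theorem 4** *Let $1\le p\le\infty$, and let $v$ be a plausibility function on $I$. The following are equivalent.*

*(a) For every $w\in\mathcal L_p$, some plausibility function is a compound of $v$ and $w$ that respects substitution.*

*(b) $v$ is a convex combination of members of $\mathcal L_p$ on $I$.*

**Proof:** If $v\in\mathcal L_p$, then $u(B)=\|(v(i)w(B_i))_{i\in I}\|_p$ belongs to $\mathcal L_p$ and satisfies (4) and (10). Both conditions are linear in $(u,v)$, so (b) implies (a).

For $p=\infty$, (b) always holds, since $v$ is a mixture of functions with a single focus. Now assume (a), with $\alpha=1/p>0$.

Take $w(D)=(|D|/n)^\alpha$ on $n$ points. Let $S$ be the random focus of the compound given by (a), and put $K^n_i=|S_i|$. The space $\{0,1,\dots,\infty\}^I$ is compact, so along a subsequence $(K_i^n)_{i\in I}$ converges in law to some $(K_i)_{i\in I}$. Write $K_A=\sum_{i\in A}K_i$.

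Fix $x\in(0,1)$. For $i\in A$, choose independent uniform subsets $B_i$ of size $\lfloor xn\rfloor$. The probability that $B_i$ misses a given set of size $k$ tends to $(1-x)^k$. The convergence is uniform in $k$, because these probabilities decrease with $k$ and $(1-x)^k\to0$. Averaging (10) over the $B_i$ and passing to the limit gives
$$E\big[1-(1-x)^{K_A}\big]=v(A)\,x^\alpha. \tag{11}$$

Take $A=I$. Letting $x\to0$ and $x\to1$ shows that $1\le K_I<\infty$ almost surely. Taking $x=1/k$ shows that $\Pr(K_I\ge k)\le2k^{-\alpha}$. Hence $E[K_I^\beta]<\infty$ for $0<\beta<\alpha$.

Comparing coefficients of powers of $1-x$ in (11) gives $\Pr(K_A=k)=v(A)\Pr(K_I=k)$ for all $k\ge1$. Let $Z$ be the random probability $Z(A)=K_A/K_I$. Then
$$v(A)=\frac{E[K_A^\beta]}{E[K_I^\beta]}=\frac{E[K_I^\beta\,Z(A)^\beta]}{E[K_I^\beta]}.$$
So $v$ is a mixture of $\beta$-th powers of probabilities.

As $\beta\uparrow\alpha$, we have $z^\beta\to z^\alpha$ uniformly on $[0,1]$. Thus $v$ lies in the closed convex hull of the members of $\mathcal L_p$ on $I$. These form a compact set in finite dimension, so their convex hull is already closed. ∎

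Theorem 4 explains the order of the two stages of a pcb. Only a probability can precede all probabilistic lotteries, whereas every belief function can precede all possibilistic ones. For finite $p$, a mixture as in (b) has $v(\{i,j\})>v(i)$ whenever $j\ne i$ and $v(j)>0$. A proper pcb therefore satisfies (a) only for $p=\infty$.

## 5 An Example

For Ellsberg's urn the obstruction already appears at the second draw. The colors are red, yellow and white. As in [10], the urn is described by the pcb with $m(\{R\})=\frac13$ and $m(\{Y,W\})=\frac23$. Let $u$ be any submodular compound of this pcb with itself under Dempster's rule. Consider the events
$$B=\{(R,R),(Y,R),(W,R)\},\qquad B'=\{(R,Y),(Y,R),(W,Y)\}.$$
Inequality (5) requires $u(B)\le\frac13$ and $u(B')\le\frac23$.

The intersection of these events is $\{(Y,R)\}$, which has value $\frac29$. Their union contains $\{R,W\}\times\{R,Y\}$. Both $\{R,W\}$ and $\{R,Y\}$ have plausibility $1$, so by (2) and (4) the union has value $1$. Submodularity gives
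$$u(B)+u(B')\ge\tfrac{11}{9}.$$
Hence no such compound is conglomerable.

The failure has a cost for the decision maker of [10], who has $t(1,1)=.4$. Suppose she describes the two draws by the product pcb, whose blocks have masses $\frac19,\frac29,\frac29,\frac49$. The event $B'$ misses the first block and splits each of the others. So $U(B')=.4\times\frac89\approx.356$. After the first draw her position is as follows.

| First ball | Remaining bet | Utility |
|---|---|---|
| red | on yellow | .267 |
| yellow | on red | .333 |
| white | on yellow | .267 |

She will give up a sure prize of utility $.35$ to obtain the bet. Whatever she then sees, she will exchange the bet for a prize of utility $.34$.

The point plausibilities $\frac13,\frac23,\frac23$ have $\ell^2$ norm $1$. By Theorem 3, exactly one capacity with these point values belongs to a calculus for Dempster's rule. It has $Pl(\{Y,W\})=\sqrt8/3$, so it no longer expresses the known chance of red.

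No other member of a calculus reproduces Ellsberg's preferences either. Suppose the value of a bet on $E$ depends only on $v(E)$ and $v(E^c)$, and is nondecreasing in the first and nonincreasing in the second. By Theorem 1, $v(R)\le v(Y)$ implies $v(\{R,W\})\le v(\{Y,W\})$. The bet on yellow is then at least as good as the bet on red. Likewise, if $v(R)\ge v(Y)$, the bet on $\{R,W\}$ is at least as good as the bet on $\{Y,W\}$. In either case one of Ellsberg's two strict preferences fails.

## 6 Related Works

Dubois, Pap and Prade [4] characterize the mixtures that permit reduction of compound lotteries among measures that are decomposable with respect to a continuous t-conorm. They obtain the hybrid form (6) from a distributivity equation. Recent work on decision trees [3] stays within this decomposable setting, and uses the scale that corresponds to $K\in\{1,\infty\}$ in Theorem 2. The hybrid form is therefore theirs. Theorem 1 shows that it is forced without decomposability and without a mixture operation. We assume submodularity instead, which every plausibility function satisfies.

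Giang [9] studies dynamic consistency of certainty equivalents under vacuous belief. Denœux and Shenoy [2] develop a utility theory for general belief function lotteries, which they reduce by Dempster's rule. Zhou and Cuzzolin [20] show that a belief function with a prescribed marginal and prescribed conditionals exists. Pearl [15] observed that Dempster's conditioning can violate the sandwich principle. Theorem 3 identifies the classes in which (5) can be maintained. In every other class that is closed under conditioning and compounding, the violation is unbounded, however the compounds are chosen.

Sarin and Wakker [16] and Eichberger, Grant and Kelsey [6] show that dynamic consistency severely restricts rank-dependent and Choquet expected utility. Their results concern particular utility functionals, whereas Corollary 2 needs only bounds on the values of bets. For sets of priors, Epstein and Schneider [7] obtain consistency through rectangularity. The last example of Section 3 adapts their construction.

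Aubrun and Nechita [1] characterize the $\ell^p$ norms as the permutation-invariant norms that are multiplicative under tensor products. We borrow their idea of detecting an exponent in high powers. In our setting there is no given norm and no symmetry, and the comparison is supplied by Lemma 1. The stopped words in Lemma 2 are those of Tunstall coding [17].

The set functions $P^{1/p}$ are known in extreme value theory [13]. Their representation by a Sibuya number of independent draws appears in Durieu and Wang [5]. What is new here is their characterization by compounding, and that of their mixtures in Theorem 4.

Each $\mathcal L_p$ can also represent a likelihood $\tau$, through $Pl(A)=\|\tau1_A\|_p/\|\tau\|_p$. This respects the likelihood principle, and combining it with a Bayesian prior gives the Bayesian posterior. There is no conflict with Walley's derivation of pcb [18]. He requires the representation of a constant likelihood to be idempotent under Dempster's rule, and this fails for $1<p<\infty$.

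## 7 Summary and Conclusions

We have classified the classes of belief functions that are closed under conditioning and conglomerable compounding. Apart from possibility theory, each is contained in a class determined by the law of a random sample size. Dempster's rule selects the Sibuya laws and hence the $\ell^p$ norms, even when consistency is required only up to a constant factor. Proper pcb lie in none of these classes, so their utility theory depends on the order in which chance and possibility occur.

Two cases remain outside our results. One is conditioning that is not given by a t-norm on plausibilities, such as the generalized Bayes rule. The other is decision criteria whose values are not comparable with plausibility, such as the pignistic criterion.
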